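\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\boxit}[1]{\par\medskip\noindent
  \framebox[\textwidth]{\parbox{0.95\textwidth}{#1}}\par\medskip}
\newcommand{\result}[3]{\boxit{\begin{#1}\label{#2}\rm #3\end{#1}}}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{{\cal O}}
\newcommand{\nr}[1]{\|#1\|_r}
\newcommand{\nd}[1]{\|#1\|_{r,1}}
\newcommand{\pd}[1]{\langle #1\rangle}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\ARone}{{\sf AR1$p$GN}}
\newcommand{\ARtwo}{{\sf AR2GN}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\NGT}{N_{\rm GT}}

\title{A Short Complexity Proof for Adaptive Regularization\\ with Non-Smooth Norms}
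\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given of Gratton and Toint's evaluation complexity bounds
for adaptive regularization in an arbitrary norm: $\calO(\epsilon_1^{-(p+1)/p})$
for first-order points using $p$ derivatives and, when $p=2$,
$\calO(\max[\epsilon_1^{-3/2},\epsilon_2^{-3}])$ for second-order points. The
steps of both algorithms are obtained from a single lemma, in which the
regularization term is made constant on a ball. The proof needs no
subdifferential calculus, no second-order optimality condition for the
non-smooth model and no Lipschitz assumption in the Euclidean norm. It also
identifies the norms for which the second-order algorithm is always well
defined. The original statements are amended in three respects, and each
amendment is shown by an example to be needed.
\end{abstract}

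{\small\noindent{\bf Keywords:} nonconvex optimization, adaptive regularization,
general norms, worst-case analysis.}

\section{Introduction}

We study how many evaluations of a smooth, possibly nonconvex function $f$ and
of its derivatives are needed to solve
\[
\min_{x\in\R^n} f(x)
\]
approximately by adaptive regularization. When the regularization uses the
Euclidean norm, the answer is well known for first-order points
\cite{NP06,CGT11,BGMST17} and for second-order ones \cite{NP06,CGT12,CGT20}; a
first-order theory in Banach spaces is given in \cite{GJT21}. Gratton and Toint
\cite{GT,GTa} allowed any norm on $\R^n$, smooth or not. Their main results
\cite[Theorems~3.5 and~4.5]{GT} bound the cost of a first-order algorithm,
\ARone, and of a second-order one, \ARtwo.\footnote{All numbered references to
\cite{GT}, and all comments on it, concern the arXiv text dated 27 May 2021. They
have not been checked against the journal version of \cite{GTa}.}

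Most of the work in their proof goes into showing that acceptable steps exist.
They take a global minimizer of the non-smooth model. Its first-order property
comes from the subdifferential of the norm, a chain rule and Clarke's sum rule
\cite[Lemmas~2.1 and~2.2]{GT}. Its second-order property comes from a decrease
estimate along an eigenvector and a necessary optimality condition devised for
the purpose \cite[Lemma~4.1 and Theorem~4.2]{GT}. A perturbation argument, which
needs a second Lipschitz assumption, then carries curvature information to the
next iterate \cite[Lemma~4.4]{GT}.

None of this is needed once one notices that \emph{the second-order requirement
on the step only asks for the step to be long}. We make the regularization term
constant on a ball. In the presence of negative curvature, a minimizer of the
resulting function cannot lie inside the ball, so it is long. The triangle
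inequality shows that it also meets the first-order requirement. Moreover, a
long step pays for the negative curvature at the point it leaves, so Hessians at
different iterates need not be compared.

Some ingredients have antecedents in the Euclidean case. A norm truncated from
below at a multiple of the leftmost eigenvalue appears in the convex
reformulation of the cubic subproblem by Jiang, Zhou and Zhou \cite{JZZ21}, and
a trust-region radius proportional to that eigenvalue is used by Curtis,
Lubberts and Robinson \cite{CLR18}. Accounting for curvature at the current
iterate is the approach of \cite{CGT12,CLR18}. The bound on the regularization
parameter, the telescoping sum and the count of unsuccessful iterations are those
of Birgin et al.\ \cite{BGMST17}, as adapted in \cite{GT}. We include their short
proofs, so that nothing beyond elementary calculus is assumed.

Section~\ref{algo-s} recalls the algorithms and constructs their steps, and
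Section~\ref{compl-s} proves both bounds together. These two sections contain
the entire proof. Section~\ref{ex-s} shows that the statements of \cite{GT} fail
at the three places where we amend them: an additive unit, a condition for
\ARtwo\ to have a step and, for a narrow range of parameters, a factor of at most
two. Section~\ref{disc-s} contains closing remarks.

\section{Two adaptive regularization algorithms in general norms}\label{algo-s}

Let $f$ be $p\ge1$ times continuously differentiable and let $\nr{\cdot}$ be any
norm on $\R^n$. For a symmetric tensor $S$ of order $j$, put
$\|S\|_{r,j}\eqdef\max_{\nr{s}=1}|S[s]^j|$, so that $\nd{\cdot}$ is the dual
norm. At an iterate $x_k$, we write $g_k=\nabla f(x_k)$ and
\[
T_k(s)\eqdef\sum_{j=0}^p\frac{1}{j!}\nabla^jf(x_k)[s]^j,
\qquad
m_k(s)\eqdef T_k(s)+\frac{\sigma_k}{(p+1)!}\nr{s}^{p+1}.
\]
When $p=2$, we denote by $\lambda_k$ the smallest eigenvalue of
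$H_k=\nabla^2f(x_k)$, and by $u_k$ a corresponding eigenvector with
$\|u_k\|_2=1$. The second-order algorithm involves the weight
\[
\omega_k(s)\eqdef1+\frac{2}{\sqrt3}
\max\left[0,\,1-\frac{2|\pd{g_k+H_ks,u_k}|}{\sigma_k\nr{s}^2}\right]^{1/2}
\quad(s\ne0),\qquad\omega_k(0)\eqdef1,
\]
of which our proof uses only the bounds
$1\le\omega_k(s)\le\kappa_\omega\eqdef1+2/\sqrt3$. The two methods of \cite{GT}
may be stated together, as follows.

\boxit{\medskip{\bf Algorithm 2.1: \ARone\ ($p\ge1$) and \ARtwo\ ($p=2$)}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0$, tolerances
$\epsilon_1,\epsilon_2\in(0,1]$ and constants $\theta_1,\theta_2>1$,
$0<\sigma_{\min}\le\sigma_0$, $0<\eta_1\le\eta_2<1$ and
$0<\gamma_1<1<\gamma_2<\gamma_3$. Set $k=0$.
\item[Step 1: Stopping test.] Stop if $\nd{g_k}\le\epsilon_1$ and, in the case of
\ARtwo, $\lambda_k\ge-\epsilon_2$.
\item[Step 2: Step.] Find any $s_k$ such that
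\begin{gather}
m_k(s_k)\le m_k(0),\label{descent}\\
\nd{\nabla T_k(s_k)}\le\theta_1\frac{\sigma_k}{p!}\nr{s_k}^p\label{first}
\end{gather}
and, in the case of \ARtwo,
\begin{equation}\label{second}
\theta_2\,\omega_k(s_k)\,\sigma_k\nr{s_k}\ge-\lambda_k.
\end{equation}
\item[Step 3: Acceptance.] Let
$\rho_k=[f(x_k)-f(x_k+s_k)]/[T_k(0)-T_k(s_k)]$. If $\rho_k\ge\eta_1$, call the
iteration \emph{successful} and set $x_{k+1}=x_k+s_k$. If not, set $x_{k+1}=x_k$.
\item[Step 4: Update.] Pick
\[
\sigma_{k+1}\in\begin{cases}
[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k]&\text{if }\rho_k\ge\eta_2,\\
[\sigma_k,\gamma_2\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\
[\gamma_2\sigma_k,\gamma_3\sigma_k]&\text{if }\rho_k<\eta_1,
\end{cases}
\]
and return to Step~1 with $k+1$ in place of $k$.
\end{description}}

\noindent
The zero step is acceptable only at points where the algorithm has already
stopped. Hence $s_k\neq0$, and \eqref{descent} reads
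\begin{equation}\label{Tdecr}
T_k(0)-T_k(s_k)\ge\frac{\sigma_k}{(p+1)!}\nr{s_k}^{p+1}>0.
\end{equation}
The next lemma supplies the steps of both algorithms.

\result{lemma}{step}{Let $\delta=0$, or let $p=2$ and
$\delta=-3\pd{H_kv,v}/\sigma_k>0$ for some $v$ with $\nr{v}=1$. Then there is a
vector $s$ such that
\[
\nr{s}\ge\delta,\qquad m_k(s)\le m_k(0)\qquad\text{and}\qquad
\nd{\nabla T_k(s)}\le\frac{\sigma_k}{p!}\nr{s}^p.
\]}

\begin{proof}
Let $s$ minimize the continuous and coercive function
\[
\widehat m(d)\eqdef T_k(d)+\frac{\sigma_k}{(p+1)!}\max\big[\nr{d},\delta\big]^{p+1}.
\]
The first two claims are clear if $\delta=0$. If $\delta>0$, the quadratic $T_k$
has negative curvature, and so has no local minimizer. Since $\widehat m-T_k$ is
constant on the open ball of radius $\delta$, it follows that $\nr{s}\ge\delta$.
Therefore
\[
m_k(s)=\widehat m(s)
\le\tfrac12\big[\widehat m(\delta v)+\widehat m(-\delta v)\big]
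=m_k(0)+\tfrac12\delta^2\pd{H_kv,v}+\tfrac16\sigma_k\delta^3=m_k(0).
\]
For the last claim, let $\nr{d}=1$ and $t>0$. Because
$\max[\nr{s+td},\delta]\le\nr{s}+t$, the inequality
$\widehat m(s)\le\widehat m(s+td)$ gives
\begin{equation}\label{compare}
T_k(s)-T_k(s+td)\le\frac{\sigma_k}{(p+1)!}\Big[(\nr{s}+t)^{p+1}-\nr{s}^{p+1}\Big].
\end{equation}
Divide by $t$, let $t\to0$ and maximize over $d$.
\end{proof}

\noindent
As \ARtwo\ measures curvature in one norm and steps in another, we introduce
$\nu\eqdef\max_{\|u\|_2=1}\nr{u}$.

\result{corollary}{exists}{Step~2 of \ARone\ can always be carried out. The same
is true of \ARtwo\ if $\nu^2\le3\theta_2$.}

\begin{proof}
For \ARone, and for \ARtwo\ with $\lambda_k\ge0$, use Lemma~\ref{step} with
$\delta=0$. Otherwise use it with $v=u_k/\nr{u_k}$. Then
$\theta_2\sigma_k\nr{s}\ge3\theta_2|\lambda_k|/\nr{u_k}^2\ge|\lambda_k|$, which
implies \eqref{second}.
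\end{proof}

\noindent
The condition $\nu^2\le3\theta_2$ is automatic for the $\ell_q$ norms with
$2\le q\le\infty$, and can be met for any norm by the choice of $\theta_2$. We
show in Section~\ref{ex-s} that it is also necessary.

\section{Evaluation complexity for both algorithms}\label{compl-s}

We make two assumptions.

\medskip\noindent\fbox{\bf AS.1} For some $L\ge0$ and all $x,y\in\R^n$,
$\;\|\nabla^pf(x)-\nabla^pf(y)\|_{r,p}\le L\nr{x-y}$.

\medskip\noindent\fbox{\bf AS.2} The function $f$ is bounded below on $\R^n$ by a
constant $\flow$.

\medskip\noindent
Our $L$ is the constant $L_{r,p}$ of \cite{GT}, where $\nabla^pf$ is also assumed
to have a Lipschitz constant $L_{2,p}$ in the Euclidean norm. We begin with the
usual Taylor estimates. Since AS.1 controls tensors only on $p$ equal arguments,
we derive them from a difference quotient.

\result{lemma}{taylor}{Under AS.1, for all $s\in\R^n$,
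\begin{align}
\nd{\nabla f(x_k+s)-\nabla T_k(s)}&\le\frac{L}{p!}\nr{s}^p,\label{Lipg}\\
|f(x_k+s)-T_k(s)|&\le\frac{L}{(p+1)!}\nr{s}^{p+1}.\label{Lipf}
\end{align}}

\begin{proof}
For $\nr{v}=1$ and $t>0$, let $h(x)=[f(x+tv)-f(x)]/t$. By AS.1,
$|\nabla^ph(x)[s]^p|\le L\nr{s}^p$ for all $x$, so Taylor's theorem yields
\[
\Big|h(x_k+s)-\sum_{j=0}^{p-1}\frac1{j!}\nabla^jh(x_k)[s]^j\Big|\le\frac{L}{p!}\nr{s}^p.
\]
As $t\to0$, the left-hand side tends to $|\pd{\nabla f(x_k+s)-\nabla T_k(s),v}|$.
This proves \eqref{Lipg}. Applying it in
$f(x_k+s)-T_k(s)=\int_0^1\pd{\nabla f(x_k+\tau s)-\nabla T_k(\tau s),s}\,d\tau$
gives \eqref{Lipf}.
\end{proof}

\noindent
The second estimate keeps the regularization parameter bounded.

\result{lemma}{sigma}{Under AS.1, for all $k$,
$\;\sigma_{\min}\le\sigma_k\le\sigma_{\max}\eqdef\gamma_3\max[\sigma_0,L/(1-\eta_2)]$.}

\begin{proof}
By \eqref{Tdecr} and \eqref{Lipf}, $\rho_k\ge1-L/\sigma_k$. Thus $\sigma_k$ can
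increase only if $\sigma_k<L/(1-\eta_2)$, and then by a factor of at most
$\gamma_3$. The lower bound is enforced in Step~4.
\end{proof}

\noindent
It remains to count the iterations.

\result{theorem}{main}{Let AS.1 and AS.2 hold, and define
\[
\kappa_1=\left(\frac{L+\theta_1\sigma_{\max}}{p!}\right)^{\frac{p+1}{p}},\qquad
\kappa_2=2\sigma_{\min}\sigma_{\max}^2(\theta_2\kappa_\omega)^3,
\]
\[
M=\begin{cases}
\kappa_1\epsilon_1^{-(p+1)/p}&\text{for \ARone},\\
\max\big[\kappa_1\epsilon_1^{-3/2},\kappa_2\epsilon_2^{-3}\big]&\text{for \ARtwo},
\end{cases}
\qquad
N=\frac{(p+1)!\,M}{\eta_1\sigma_{\min}}\big(f(x_0)-\flow\big).
\]
For every norm and every choice of acceptable steps, the algorithm performs at
most $N+1$ successful iterations, and at most
\begin{equation}\label{total}
(N+1)\left(1+\frac{|\log\gamma_1|}{\log\gamma_2}\right)
+\frac{1}{\log\gamma_2}\log\left(\frac{\sigma_{\max}}{\sigma_0}\right)
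\end{equation}
iterations in all. Apart from the evaluations at $x_0$, these two numbers bound
the evaluations of the derivatives and of $f$, respectively. Within these bounds,
\ARone\ finds a point with $\nd{g_k}\le\epsilon_1$. Whenever its steps exist, and
in particular if $\nu^2\le3\theta_2$, \ARtwo\ finds a point with
$\nd{g_k}\le\epsilon_1$ and $\lambda_k\ge-\epsilon_2$.}

\begin{proof}
Put $D=\eta_1\sigma_{\min}/((p+1)!\,M)$. By \eqref{Tdecr}, a successful iteration
$k$ decreases $f$ by at least $\eta_1\sigma_k\nr{s_k}^{p+1}/(p+1)!$. We single out
two types of successful iteration, which may overlap.
\begin{itemize}
\item[(a)] $\nd{g_{k+1}}>\epsilon_1$. Then \eqref{Lipg} and \eqref{first} give
$\epsilon_1<(L+\theta_1\sigma_{\max})\nr{s_k}^p/p!$. Hence $\nr{s_k}^{p+1}\ge1/M$,
and $f$ decreases by at least $D$.
\item[(b)] The algorithm is \ARtwo\ and $\lambda_k<-\epsilon_2$. Then
\eqref{second} gives $\sigma_k\nr{s_k}>\epsilon_2/(\theta_2\kappa_\omega)$. Hence
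$\sigma_k\nr{s_k}^3\ge(\sigma_k\nr{s_k})^3/\sigma_{\max}^2\ge2\sigma_{\min}/M$,
and $f$ decreases by at least $2D$.
\end{itemize}
Suppose that $S$ of the first $K$ iterations are successful, with $A$ of type (a)
and $B$ of type (b). An iteration of both types gains at least $2D$, and $f$
never increases, so $(A+B)D\le f(x_0)-\flow=ND$. Every successful iteration
starts from a point that fails the stopping test. It is therefore of type (b), or
it is the first successful iteration, or the preceding successful iteration is
of type (a). Thus $S\le A+B+1\le N+1$.

Finally, Step~4 and Lemma~\ref{sigma} give
$\sigma_0\gamma_1^S\gamma_2^{K-S}\le\sigma_K\le\sigma_{\max}$, and taking
logarithms bounds $K$ by \eqref{total}. The run is thus finite. When steps exist
(Corollary~\ref{exists}), it can only end in Step~1.
\end{proof}

\noindent
For \ARone, $N$ is exactly the bound of \cite[Theorem~3.5]{GT}. For \ARtwo, the
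bound of \cite[Theorem~4.5]{GT} is
\[
\NGT\eqdef
\frac{6\max\big[\kappa_1,(L_{2,p}+\theta_2\kappa_\omega\sigma_{\max})^3\big]}
{\eta_1\sigma_{\min}}\;
\frac{f(x_0)-\flow}{\min\big[\epsilon_1^{3/2},\epsilon_2^3\big]}.
\]
Since
$\kappa_2=(2\sigma_{\min}/\sigma_{\max})(\theta_2\kappa_\omega\sigma_{\max})^3$,
we have
\[
N\le\NGT\quad\text{whenever }\sigma_{\max}\ge2\sigma_{\min},
\text{ and in particular whenever }\gamma_3\ge2.
\]
This holds even with $L_{2,p}$ replaced by zero. In the remaining case,
$N\le2\NGT$.

The proof of \cite[Lemma~4.4]{GT} uses the Euclidean Lipschitz assumption in the
form
\begin{equation}\label{mixed}
\|\nabla^2f(x)-\nabla^2f(y)\|_2\le L_{2,p}\nr{x-y},
\end{equation}
which follows from it when $\|\cdot\|_2\le\nr{\cdot}$, but not in general. If
\eqref{mixed} is granted, Theorem~\ref{main} holds with $\NGT$ in place of $N$
for all parameters. Indeed, \eqref{second} and \eqref{mixed} give
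$-\lambda_{k+1}\le(L_{2,p}+\theta_2\kappa_\omega\sigma_{\max})\nr{s_k}$ at a
successful iteration. With $\kappa_2$ redefined as
$(L_{2,p}+\theta_2\kappa_\omega\sigma_{\max})^3$, the conclusion of (a) then
holds whenever $x_{k+1}$ fails the stopping test, and so for all successful
iterations except possibly the last.

\section{Three examples concerning the original statements}\label{ex-s}

This section plays no part in the proof. It shows that none of our amendments to
the statements of \cite{GT} can simply be dropped.

\paragraph{The additive unit.}
The bounds in \cite{GT} are stated without the term $+1$. Take $n=1$, $p=2$,
$\nr{\cdot}=|\cdot|$, $f(x)=\frac12cx^2$ and $x_0=2/c$ with $c>0$, so that
$L=L_{2,p}=\flow=0$. Since $g_0=2>\epsilon_1$, a successful iteration is needed.
But $f(x_0)=2/c$, so $N$ and $\NGT$ are less than one for large $c$.

\paragraph{The condition $\nu^2\le3\theta_2$.}
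According to \cite[Lemma~4.3]{GT}, \ARtwo\ has a step for every norm. The
argument leading to it treats $u_k$ as a unit vector in both norms. Suppose that
$\nu^2>3\theta_2$, and choose $u$ with $\|u\|_2=1$ and $\nr{u}=\nu$. Choose also
$\xi$ with $\nd{\xi}=1$ and $\pd{\xi,u}=\nu$. The definition of $\nu$ gives
$\|\xi\|_2\le\nu$, so $\xi=\nu u$ and $\nd{u}=1/\nu$.

Now let $f(x)=\cos\pd{u,x}$, $x_0=0$ and $\epsilon_2<1$. Then $g_0=0$,
$H_0=-uu^T$ and $\lambda_0=-1$, so the algorithm does not stop. Any $s\ne0$
satisfying \eqref{descent} obeys
\[
\tfrac13\sigma_0\nr{s}^3\le\pd{u,s}^2\le\nr{s}^2/\nu^2,
\qquad\text{whence}\qquad
\sigma_0\nr{s}\le3/\nu^2<1/\theta_2<1.
\]
It follows that $\pd{u,s}^2\ge\frac13(\sigma_0\nr{s}^2)^2$, so $\omega_0(s)=1$
and \eqref{second} fails. Thus no acceptable step exists. For the $\ell_1$ norm,
this happens as soon as $n>3\theta_2$.

\paragraph{The constant when $\sigma_{\max}<2\sigma_{\min}$.}
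Without \eqref{mixed}, the number of successful iterations can exceed $\NGT$ by
an arbitrary amount, even if $\nu^2\le3\theta_2$. For a small $\sigma>0$, take
\[
\sigma_0=\sigma_{\min}=\sigma,\quad
\theta_1=\frac2\sigma,\quad
\theta_2=\frac1{\kappa_\omega\sigma},\quad
\eta_1=\eta_2=0.8,\quad
\gamma_3=1+\sigma,\quad
\epsilon_1=\epsilon_2=1-\sigma.
\]
Write $x=(y,z,w,b)\in\R^4$, put $\beta=\sqrt{5/(4\sigma)}$ and
$a=\sigma/6+\sigma^2$, and define
\begin{align*}
\nr{x}&=\max\big[\,|y|,\ \sigma^2|z|,\ \sigma|w|+\beta|b|\,\big],\\
f(x)&=-ay+\sigma^2\max[0,y]^3+\tfrac12\sigma^2(1-\sigma)z^2
+P(w,b)\,\chi\big(\mu\log(w^2+b^2)\big).
\end{align*}
Here $P(w,b)=-\sigma wb^2/8$, and its factor is the classical logarithmic
cut-off: $\mu>0$ is small, and $\chi:\R\to[0,1]$ is smooth, equal to $1$ on
$(-\infty,1]$ and to $0$ on $[2,\infty)$. The function $f$ is bounded below, and
$\nu^2=\beta^2+\sigma^2\le3\theta_2$.

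For $j=1,2,3$, the $j$-th derivatives of the cut-off are
$\calO(\mu(w^2+b^2)^{-j/2})$. The third derivative of the last term of $f$ is
therefore $\chi\nabla^3P+\calO(\mu)$, uniformly in $(w,b)$. Moreover, for
$\nr{v},\nr{s}\le1$,
\[
|\nabla^3P[v][s]^2|=\frac\sigma4\,|v_ws_b^2+2v_bs_ws_b|
\le\frac1{4\beta^2}=\frac\sigma5.
\]
For small enough $\mu$, we may thus take $L=\sigma/5+7\sigma^2$ and
$L_{2,p}=\sigma$. Then $\sigma_{\max}=\sigma+\calO(\sigma^2)$, and the maximum in
$\NGT$ is $1+\calO(\sigma)$. We also take $\mu$ so small that the cut-off equals
one for $w^2+b^2\le25/\sigma^2$.

Given a positive integer $J$, start from $x_0=(-1.512J,\,0,\,4/\sigma,\,0)$, keep
$\sigma_k=\sigma$, and alternate the following two steps for $2J$ iterations.
\[
\begin{array}{c|c|c|c|c|c}
k&s_k&\nr{s_k}&\lambda_k&\nd{g_{k+1}}&T_k(0)-T_k(s_k)\\\hline
\text{even}&(1,\,1,\,-0.8/\sigma,\,0)&1&-1&1-\sigma+a&a-\frac12\sigma^2(1-\sigma)\\
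\text{odd}&(0.512,\,-1,\,0.8/\sigma,\,0)&0.8&-0.8&a&0.512\,a+\frac12\sigma^2(1-\sigma)
\end{array}
\]
All iterates have $b=0$ and $y\le0$. Consequently $\rho_k=1$,
$\nabla T_k(s_k)=g_{k+1}$, $u_k=\pm(0,0,0,1)$ and $\omega_k(s_k)=\kappa_\omega$.
Conditions \eqref{descent}--\eqref{second} become
\[
T_k(0)-T_k(s_k)\ge\tfrac16\sigma\nr{s_k}^3,\qquad
\nd{g_{k+1}}\le\nr{s_k}^2,\qquad
\nr{s_k}\ge-\lambda_k,
\]
and the table shows that they hold. Even iterates fail the curvature test and odd
ones fail the gradient test. The run therefore has at least $2J$ successful
iterations. However, $f(x_0)=1.512\,aJ$, so that
$\NGT=(1.89+\calO(\sigma))J+C$ with $C$ independent of $J$. Fixing a small
$\sigma$ and letting $J$ grow proves the claim.

\section{Discussion}\label{disc-s}

Both complexity bounds have been obtained from one minimization, the triangle
inequality and Taylor's theorem. Lemma~\ref{step} accepts any direction of
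negative curvature. Corollary~\ref{exists} and Theorem~\ref{main} therefore also
hold, with $\nu$ replaced by one, if $\lambda_k$ is defined as
$\min_{\nr{v}=1}\pd{H_kv,v}$, the measure of curvature considered in \cite{GTa},
and $u_k$ as a vector attaining this minimum.

Although we did not use the necessary condition of \cite[Theorem~4.2]{GT}, its
correctly normalized form can be read from \eqref{compare}. If $p=2$, $s$ is a
global minimizer of $m_k$ and $\nr{d}=1$, that inequality for $\delta=0$ and
$\pm d$ gives
\[
-\pd{H_kd,d}\le\sigma_k\nr{s}+\frac{\sigma_kt}{3}
+\frac{\sigma_k\nr{s}^2-2|\pd{g_k+H_ks,d}|}{t}\qquad\text{for all }t>0.
\]
Taking the infimum over $t$ yields $\pd{H_kd,d}+\omega_k(s)\sigma_k\nr{s}\ge0$,
with $d$ in place of $u_k$ in the definition of $\omega_k$. This is the
comparison made in \cite[Lemma~4.1]{GT}, in condensed form.

The minimizer in Lemma~\ref{step} serves only to show that a step exists, and
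Theorem~\ref{main} applies however the steps are found. The cost of finding them,
which is the subject of \cite[Section~5]{GT}, involves no evaluation of $f$ and
has not been considered here.

\end{document}
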